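# Optimal Data-Dependent Bounds for Interval Regret and Sleeping Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which regret bounds that depend only on the losses of the compared expert can hold on every time interval, or for sleeping experts. Lu and Zhang (2019) raised this question for the second-order bound $\sqrt{L_2}$, where $L_2$ is the sum of the expert's squared losses and losses lie in $[0,1]$. We answer it for every concave bound built from a fixed number of additive statistics. Up to logarithmic factors, such a bound is attainable if and only if it satisfies an explicit inequality on pairs of random variables with equal means. It follows that the best attainable bound of the form $L_2^{a}T^{1/2-a}$ has exponent $a=1-1/\sqrt2$. Existing methods give $a=1/4$, and we prove that no algorithm with a first-order guarantee can exceed $1/4$. The bound $1+\sqrt{L_2}$ itself must be inflated by a factor of order $T^{1/6}$, and this suffices up to a logarithm. The characterization extends to online matrix prediction.

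## 1 Introduction

In prediction with expert advice, a learner plays for at most $T\ge2$ rounds with $K\ge2$ experts. In round $t$ it selects a distribution $w_t$ over the experts, sees a loss vector $\ell_t\in[0,1]^K$, and pays $\hat\ell_t=\langle w_t,\ell_t\rangle$. For a set of rounds $I$ and an expert $i$, write
$$R(I,i)=\sum_{t\in I}\big(\hat\ell_t-\ell_t[i]\big),\qquad L_1=\sum_{t\in I}\ell_t[i],\qquad L_2=\sum_{t\in I}\ell_t[i]^2 .$$
An *interval regret* bound controls $R(I,i)$ for all intervals $I$ and all experts $i$ at once. In the *sleeping expert* problem, a nonempty set of awake experts is announced before each round, and $w_t$ must be supported on it. The goal there is to control $R(I_i,i)$ for every $i$, where $I_i$ is the set of rounds in which $i$ is awake.

Lu and Zhang (2019) showed that Prod on a clipped simplex (PCS) has tracking regret $\tilde O(\sqrt{SL_2}+S)$ against a sequence of experts with $S$ segments, provided its learning rate is tuned using $L_2$. In their Section 3.3, they observed that the tuning could be removed by a sleeping expert algorithm with regret $\tilde O(1+\sqrt{L_2})$, and that none was known. Chen, Luo and Wei (2021) later removed the tuning for tracking regret by a different route. They also showed that the interval analogue of their bound is impossible.

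This leaves the question of which second-order bounds *are* possible on intervals. Two are known:

- The analysis of PCS gives $\eta L_2+\tilde O(1/\eta)$ for one fixed $\eta\le1/2$.
- First-order algorithms (Luo and Schapire, 2015) give $\tilde O(1+\sqrt{L_1})$, and hence $\tilde O(1+(|I|L_2)^{1/4})$.

In the worst case, each exceeds $1+\sqrt{L_2}$ by a factor of at least about $T^{1/4}$.

We show that both can be beaten, and we determine by how much. Our main result (Corollary 1) characterizes the attainable bounds that depend on additive statistics of the comparator's losses. It is tight up to logarithmic factors for all $K$ and $T$, and up to constant factors for $K\ge T^2$ sleeping experts. For second-order bounds it has three consequences.

1. An efficient algorithm guarantees, on every interval,
$$R(I,i)=O\Big(\sqrt{\log(KT)}\;L_2^{a_*}\,T^{1/2-a_*}+\log(KT)\Big),\qquad a_*=1-\tfrac1{\sqrt2}\approx0.293 .$$
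No larger exponent is possible, even with two experts. Moreover, the bound cannot be improved polynomially at any value of $L_2$ without becoming polynomially worse at another.

2. The smallest $C$ for which $C(1+\sqrt{L_2})$ is attainable is $\tilde\Theta(T^{1/6})$ on intervals. It is $\tilde\Theta(\min\{\sqrt K,T^{1/6}\})$ for sleeping experts.

3. Every algorithm with a first-order interval bound is confined to the exponent $1/4$. So the improvement in item 1 cannot come from a sharper analysis of these algorithms.

The exponent $a_*$ comes from two experts, one with constant loss $q$ and one with Bernoulli losses of mean $q$. Their squared losses grow at the different rates $q^2$ and $q$. To have small regret against the noisy expert over the whole horizon, the learner must ignore short fluctuations. It then suffers against the quiet expert on short intervals. An exponent $a$ in the first guarantee forces an exponent of at most $(1-a)/(3-2a)$ in the second, and $a_*$ is the fixed point of this map.

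Throughout, $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\log(KT)$.

## 2 Related Work

We group earlier results by the notion of regret they control.

### 2.1 Static and Tracking Regret

The second-order bound originates with the Prod algorithm (Cesa-Bianchi et al., 2007). Steinhardt and Liang (2014) obtained path-length and matrix versions by adding a quadratic penalty to the losses, and Bubeck et al. (2017) gave each expert its own scale. Tracking regret was introduced by Herbster and Warmuth (1998). Its second-order bounds are due to Lu and Zhang (2019) and Chen et al. (2021), the two works closest to ours.

Even-Dar et al. (2008) and Koolen (2013) studied trade-offs between the regrets to different experts. Foster et al. (2015) gave general sufficient conditions for data-dependent static bounds in terms of sequential complexities.

### 2.2 Interval Regret and Sleeping Experts

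Sleeping experts were studied by Freund et al. (1997) and Blum and Mansour (2007). Interval regret was studied by Hazan and Seshadhri (2007), Daniely et al. (2015) and Adamskiy et al. (2016).

Several data-dependent guarantees are known in these models:

- first-order bounds (Luo and Schapire, 2015; Zhang et al., 2019);
- bounds in the squared *excess* losses $(\hat\ell_t-\ell_t[i])^2$ (Gaillard et al., 2014; Jacobsen et al., 2026);
- bounds in the variation of the whole gradient (Xie et al., 2026).

Since $\sum_{t\in I}(\hat\ell_t-\ell_t[i])^2\le R(I,i)+2L_1$, excess-loss bounds imply first-order bounds, so item 3 applies to them as well. The impossibility result of Chen et al. (2021) excludes a particular bound and does not identify the attainable ones.

We borrow several standard devices. They are penalized losses (Steinhardt and Liang, 2014), copies of each expert at many learning rates (Koolen and van Erven, 2015; Chen et al., 2021), and a floor on the weights (Herbster and Warmuth, 2001; Lu and Zhang, 2019). Our lower bound is an argument of Assouad type (see Tsybakov, 2009).

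## 3 Lower Bounds and Algorithms

We begin with a test that every attainable bound must pass. We then give an algorithm for every bound that passes it, and specialize both results to second-order bounds.

### 3.1 A Two-Expert Test

Fix a continuous map $\phi:[0,1]\to[0,1]^d$ and let
$$z(I,i)=\sum_{t\in I}\phi(\ell_t[i]).$$
For example, $\phi(x)=(1,x,x^2)$ gives $z=(|I|,L_1,L_2)$. Hidden constants depend only on $d$, and inequalities between vectors are coordinatewise.

A *profile* is a concave nondecreasing function $F:[0,\infty)^d\to[1,\infty)$. Every profile satisfies $F(\lambda z)\le\lambda F(z)$ for $\lambda\ge1$. A profile is *regular* if $F(z+\mathbf 1/T)\le3F(z)$ on $[0,T]^d$. Regularity is used only to discretize.

An algorithm *attains* $F$ on intervals if $R(I,i)\le F(z(I,i))$ for all loss sequences, intervals and experts. It attains $F$ for sleeping experts if the same holds with $I=I_i$, for all sequences of awake sets. The *price* of $F$ in either model is the infimum of the $C\ge1$ for which $CF$ is attainable.

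On intervals, concavity and regularity lose essentially nothing.

**Proposition 1.** *Suppose an algorithm guarantees $R(I,i)\le G(z(I,i))$ on all intervals, where $G\ge0$ is any nondecreasing function. Then for every $\zeta\in(0,\infty)^d$ it guarantees*
$$R(I,i)\le\big(G(\zeta)+1\big)\Big(1+\sum_{k=1}^d\frac{z_k(I,i)}{\zeta_k}\Big).\tag{1}$$
*In particular, it attains a regular profile $F$ with $F(z)\le(d+1)\big(G(z+d\mathbf 1/T)+1\big)$.*

Call a finitely supported random pair $(X,Y)\in[0,1]^2$ *balanced* if $\mathbb EX=\mathbb EY$. For such a pair we always write
$$v=\mathbb E(X-Y)^2,\qquad \bar x=\mathbb E\phi(X),\qquad \bar y=\mathbb E\phi(Y).$$

**Definition 1.** Let $m\in\{1,2,\dots,\infty\}$ and $H>0$. We define $\Gamma(F;m,H)$ as the smallest $\Gamma\ge1$ such that, for every balanced pair and every real $n\in(0,H]$,
$$\sqrt{\frac vn}\;\le\;\Gamma\left(\frac{F(n\bar x)}{n}+\frac{F(N\bar y)}{N}\right),\qquad N=\min\{mn,H\}.\tag{2}$$

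The left side of (2) is the size of a drift that can be hidden for $n$ rounds. The right side adds the regret per round allowed against $X$ over $n$ rounds and against $Y$ over $N$ rounds. Since $F\ge1$, we have $\Gamma(F;m,H)\le\max\{1,\sqrt H\}$.

To keep track of logarithms, put $F_r(z)=rF(z/r)$ for an integer $r\ge1$. For instance, $F=1+\sqrt{L_2}$ gives $F_r=r+\sqrt{rL_2}$.

**Theorem 1.** *Let $F$ be a profile.*

*(i) For every $K\ge2$, the price of $F$ on intervals is at least $\Gamma(F;\infty,T)/200$.*

*(ii) If $K\ge1+\min\{m,T\}(2^r-1)$, the price of $F_r$ for sleeping experts is at least $\Gamma(F;m,T/r)/200$.*

The adversary in the proof is oblivious, so the theorem also applies to the expected regret of randomized algorithms.

### 3.2 Proposed Algorithm

Fix a regular profile $F$ and parameters $m$ and $r$. Let $H=T/r$ and let $\Gamma\ge\Gamma(F;m,H)$. Define
$$\mathcal G=\{2^k/T: k=0,\dots,\lceil2\log_2T\rceil\}^d,\qquad J=|\mathcal G|,$$
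$$M=KJ(1+\log(1+T)),\qquad\theta=\max\{1,M/m\}.$$

At each $\zeta\in\mathcal G$, choose a supergradient $g_\zeta$ of $F$ and put $B_\zeta=F(\zeta)-\langle g_\zeta,\zeta\rangle$. Then $g_\zeta\ge0$, $B_\zeta\ge F(0)\ge1$, and
$$F(z)\le B_\zeta+\langle g_\zeta,z\rangle\quad\text{for all }z\ge0.\tag{3}$$
Each of these tangent planes defines a budget $b_\zeta$ and a penalty $\pi_\zeta$, which we truncate at $1$:
$$b_\zeta=128\,\Gamma B_\zeta,\qquad \pi_\zeta(x)=2\Gamma\theta\Big(\langle g_\zeta,\phi(x)\rangle+\frac{B_\zeta}H\Big),\qquad c_\zeta(x)=\min\{1,\pi_\zeta(x)\}.$$
For $\zeta,\xi\in\mathcal G$, set
$$\beta_{\zeta\xi}=b_\zeta+\frac{b_\xi}{\theta m},\qquad \kappa_{\zeta\xi}=\frac{16}{\beta_{\zeta\xi}}+\frac{16}{\beta_{\xi\zeta}}\le\frac14 .$$
When $m=\infty$, these reduce to $\theta=1$ and $\beta_{\zeta\xi}=b_\zeta$.

The link between the test and the algorithm is the following dual form of (2).

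**Proposition 2.** *There are numbers $A_{\zeta\xi}=-A_{\xi\zeta}$ with $|A_{\zeta\xi}|\le\kappa_{\zeta\xi}$ such that, for all $x,y\in[0,1]$,*
$$A_{\zeta\xi}(x-y)+\kappa_{\zeta\xi}(x-y)^2\le\tfrac12\big(c_\zeta(x)+c_\xi(y)\big).\tag{4}$$

The quadratic term in (4) is the cost of hedging between two experts. A standard analysis would pay this cost from the penalties alone, which corresponds to $A=0$. Our algorithm also moves a small amount of weight between every two experts, and this produces the linear term.

The algorithm keeps a copy $j=(i,\zeta)$ of each expert for each grid point. A copy is awake when its expert is. Copies inherit the parameters of their grid points, written $b_j$, $A_{jk}$ and so on. We use the potential
$$\Phi(Q)=\begin{cases}e^Q,&Q\ge0,\\ 1-\log(1-Q),&Q<0.\end{cases}$$

> **Algorithm 1: Pairwise Transfer of Weights (PTW)**
>
> Initialize $Q_j=0$ for every copy. In round $t$, with $j$ and $k$ ranging over the awake copies:
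>
> 1. Form the distribution $p_j\propto\Phi'(Q_j)/b_j$.
> 2. Set $\tilde w_j=p_j\big(1+\sum_kp_kA_{jk}\big)$ and play $w_t[i]=\sum_\zeta\tilde w_{(i,\zeta)}$.
> 3. For each awake $j=(i,\zeta)$, add $\big(\hat\ell_t-\ell_t[i]-c_\zeta(\ell_t[i])\big)/b_\zeta$ to $Q_j$.
> 4. In the interval version only, replace each $Q_j$ by $\max\{Q_j,0\}$.

Because $A$ is antisymmetric and $|A_{jk}|\le1/4$, the vector $\tilde w$ is a distribution with $\tilde w_j\le2p_j$.

**Theorem 2.** *For sleeping experts, PTW attains*
$$O(\Gamma)\cdot\Big(\theta+\frac{\log(KT)}r\Big)\cdot F_r .$$
*For $m=\infty$, its interval version attains the same bound on intervals.*

Together, Theorems 1 and 2 give the characterization.

**Corollary 1.** *Let $F$ be a regular profile.*

*(i) Its price on intervals lies between $\Gamma/200$ and $O(\Gamma\log(KT))$, where $\Gamma=\Gamma(F;\infty,T)$.*

*(ii) Its price for sleeping experts lies between $\Gamma/200$ and $O(\Gamma(\log K+\log^{d+1}T))$, where $\Gamma=\Gamma(F;K-1,T)$.*

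*(iii) If $K\ge T^2$ and $r=\lfloor\frac12\log_2K\rfloor$, the price of $F_r$ for sleeping experts is $\Theta(\Gamma(F;\infty,T/r))$.*

**Remark 1.** The table $A$ is computed once, from $O(J^2)$ optimization problems in two variables (Appendix C). Its entries depend only on grid points. Hence a round takes $O(KJ+J^2)$ operations, where $J=O(\log^dT)$, regardless of $t$.

### 3.3 Second-Order Bounds

Let $\Delta(a)=4a-2a^2-1$. This function increases on $[0,1/2]$ and vanishes at $a_*=1-1/\sqrt2$.

**Theorem 3.**

*(i) Both on intervals and for sleeping experts, PTW can be configured so that*
$$R(I,i)=O\Big(\sqrt{\log(KT)}\,\min\big\{L_2^{a_*}T^{1/2-a_*},\,(|I|L_2)^{1/4}\big\}+\log(KT)\Big).$$

*(ii) Let $a\in[a_*,1/2]$ and $\Delta=\Delta(a)$. The price of $1+L_2^aT^{1/2-a}$ on intervals is $\Omega(T^{\Delta/(2+2\Delta)})$ and $O(T^{\Delta/(2+2\Delta)}\log(KT))$. In particular, the price of $1+\sqrt{L_2}$ is $\tilde\Theta(T^{1/6})$.*

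*(iii) For sleeping experts, the price of $1+\sqrt{L_2}$ is $\tilde\Theta(\min\{\sqrt K,T^{1/6}\})$. If $T^2\le K\le2^T$, the price of $\log K+\sqrt{L_2\log K}$ is $\Theta((T/\log K)^{1/6})$.*

**Remark 2.** The two-layer approach discussed by Lu and Zhang (2019) creates a sleeping expert in each round. By part (iii), no general sleeping expert algorithm provides the guarantee that this approach requires. The best one misses it by a factor $\tilde\Theta(T^{1/6})$.

The next lower bound holds at each value of $L_2$ separately.

**Theorem 4.** *Suppose an algorithm attains $C(1+L_1^aT^{1/2-a})$ on intervals, where $C\ge1$ and $0<a\le1/2$. For $L_0\in(0,T]$, let $R_0$ be the supremum of its regret $R(I,i)$ over all loss sequences, intervals and experts with $L_2\le L_0$. Then*
$$R_0+1=\Omega\left(\frac{\sqrt T}{C}\Big(\frac{L_0}T\Big)^{\frac{1-a}{3-2a}}\right).$$

**Remark 3.** Since $L_2\le L_1$, the case $a=a_*$ applies to every algorithm that matches Theorem 3(i) up to logarithms. It gives $R_0+1=\tilde\Omega(L_0^{a_*}T^{1/2-a_*})$ for *every* $L_0$. Thus this power law is Pareto optimal, up to logarithms, among all functions of $L_2$.

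**Remark 4.** The case $a=1/2$ shows that every algorithm with a first-order bound $\tilde O(1+\sqrt{L_1})$ has $R_0+1=\tilde\Omega((TL_0)^{1/4})$. For tracking regret, the second-order bound implies the first-order bound. For interval regret, the bound of Theorem 3(i) and the first-order bound are each attainable, but no algorithm attains both.

## 4 Extension to Online Matrix Prediction

Let $\Omega_K$ be the set of real positive semidefinite $K\times K$ matrices with unit trace. In round $t$ the learner selects $W_t\in\Omega_K$, sees a symmetric matrix $Z_t$ with eigenvalues in $[0,1]$, and pays $\mathrm{Tr}(W_tZ_t)$. Scalar functions act on symmetric matrices through their eigenvalues. For $U\in\Omega_K$, define
$$R(I,U)=\sum_{t\in I}\mathrm{Tr}\big((W_t-U)Z_t\big),\qquad z_k(I,U)=\sum_{t\in I}\mathrm{Tr}\big(U\phi_k(Z_t)\big).$$
For $\phi(x)=x^2$, this statistic is the quantity $M_2=\sum_t\mathrm{Tr}(UZ_t^2)$ of Lu and Zhang (2019).

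Diagonal loss matrices recover the expert problem, so Theorem 1(i) remains valid. The upper bound carries over as well.

**Theorem 5.** *For every regular profile $F$ and integer $r\ge1$, there is an algorithm such that, for all intervals $I$ and all $U\in\Omega_K$,*
$$R(I,U)\le O\big(\Gamma(F;\infty,T/r)\big)\cdot\Big(1+\frac{\log(KT)}r\Big)\cdot F_r\big(z(I,U)\big).$$
*Hence Corollary 1(i) holds for matrices, and so do the interval bounds of Theorem 3(i) and (ii), with $M_2$ in place of $L_2$.*

**Remark 5.** Nonnegativity is essential for the exponent $a_*$. Losses in $[-1,1]$, which Lu and Zhang allow in the matrix setting, correspond after rescaling to $\phi(x)=(2x-1)^2$. Suppose $F$ is attainable for this $\phi$ and $F(T)\le C\sqrt T$ with $C\ge1$. Apply Theorem 1(i) with $X\equiv1/2$, $Y\sim\mathrm{Bernoulli}(1/2)$ and $n=T/(800C)^2$. This gives $F(0)=\Omega(\sqrt T/C)$, so no positive exponent is attainable.

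## 5 Conclusion and Future Work

A single inequality on balanced pairs decides, up to logarithmic factors, which comparator-dependent bounds can hold on all intervals or for sleeping experts. When it fails, it yields a hard loss sequence. When it holds, its dual yields an algorithm. For second-order bounds the outcome is the exponent $1-1/\sqrt2$ and the price $T^{1/6}$.

Three questions remain. First, the logarithmic gaps in Corollary 1(i) and (ii) are open. Second, our statistics are sums of functions of one loss at a time, so bounds involving consecutive losses would need a test based on Markov chains. Third, our matrix algorithm runs $tJ$ base learners in round $t$, and we have not tried to reduce this number.

## Appendix A. Proof of Proposition 1

Scan $I$ from left to right. Close the current piece at the first round in which its statistic fails to be at most $\zeta$.

Each closed piece contributes more than $1$ to $\sum_kz_k(I,i)/\zeta_k$, so this sum bounds the number of closed pieces. Without its last round, a closed piece has statistic at most $\zeta$. Its regret is therefore at most $G(\zeta)+1$. The final unclosed piece has regret at most $G(\zeta)$. This proves (1).

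Let $F(z)$ be the infimum of the right side of (1) over $\zeta\ge d\mathbf 1/T$. It is an infimum of nondecreasing affine functions that are at least $1$, so it is a profile. Replacing $z$ by $z+\mathbf 1/T$ at most doubles each of these functions, so $F$ is regular. The choice $\zeta=z+d\mathbf 1/T$ gives the stated bound on $F$. ∎

## Appendix B. Proof of Theorem 1

We prove (ii) first. Suppose $CF_r$ is attained, with $C\ge1$. Fix a balanced pair and $n\in(0,T/r]$, and let $N=\min\{mn,T/r\}$. We must verify (2) with $\Gamma=200C$.

If $nv\le1$, then $\sqrt{v/n}\le1/n\le F(n\bar x)/n$ and we are done. Assume $nv>1$, so that $n>1$. Put
$$h=\lfloor n\rfloor,\qquad k=\lfloor N/n\rfloor,\qquad\epsilon=\frac1{4\sqrt{hv}} .$$
Then $h\ge n/2$, $\;N/4\le kh\le N$, $\;k\le\min\{m,T\}$ and $\epsilon\le1/2$.

**Two close distributions.** For $\sigma=\pm1$, let $P_\sigma$ have density $1+\sigma\epsilon(Y-X)$ with respect to the law of $(X,Y)$. This density lies in $[1/2,3/2]$, and it integrates to one because the pair is balanced. Under $P_\sigma$, the mean of $Y-X$ is $\sigma\epsilon v$. Moreover,
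$$\mathrm{KL}(P_+\|P_-)\le\chi^2(P_+\|P_-)\le8\epsilon^2v=\frac1{2h}.$$
By Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, the $h$-fold products of $P_+$ and $P_-$ are at total variation distance at most $1/2$.

**The adversary.** The game has $k$ groups of $r$ blocks, and each block has $h$ rounds. In total there are $rkh\le T$ rounds. Each block $\nu$ receives an independent sign $\sigma_\nu$, equal to $+1$ with probability $1/4$. Given the signs, the pairs $(X_t,Y_t)$ are independent, with law $P_{\sigma_\nu}$ in block $\nu$.

One expert is always awake and has loss $Y_t$. For each group and each nonempty subset of its blocks, there is an expert that is awake exactly in those blocks and has loss $X_t$. This uses $1+k(2^r-1)\le K$ experts. Any others never wake.

**The regret is large.** Let $\omega_t$ be the total weight on the experts with loss $X_t$. The regret in round $t$ is $\omega_t(X_t-Y_t)$ against $Y_t$, and $(1-\omega_t)(Y_t-X_t)$ against $X_t$.

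Let $\alpha_\nu^\pm$ be the expected average of $\omega_t$ over block $\nu$, given $\sigma_\nu=\pm1$. The losses in the other blocks are independent of block $\nu$ and its sign. The total variation bound therefore gives $\alpha_\nu^+-\alpha_\nu^-\le1/2$.

Let $R_Y$ be the regret against the always-awake expert. For a group $e$, let $R_e$ be the regret against the expert that is awake in exactly the positive blocks of $e$. Set $R_e=0$ if there are no such blocks. Given the signs, $\omega_t$ is independent of $(X_t,Y_t)$, so
$$\mathbb ER_Y=h\epsilon v\sum_\nu\Big(\frac34\alpha_\nu^--\frac14\alpha_\nu^+\Big),\qquad\sum_e\mathbb ER_e=h\epsilon v\sum_\nu\frac14\big(1-\alpha_\nu^+\big).$$
It follows that
$$\mathbb ER_Y+2\sum_e\mathbb ER_e=h\epsilon v\sum_\nu\Big(\frac12-\frac34(\alpha_\nu^+-\alpha_\nu^-)\Big)\ge\frac{rkh\,\epsilon v}8=\frac{rkh}{32}\sqrt{\frac vh}.\tag{5}$$

**The guarantee bounds it from above.** The expected statistic of the always-awake expert is at most $\frac32rkh\,\bar y$. That of the selected expert in a group is at most $\frac38rh\,\bar x$. By Jensen's inequality,
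$$\mathbb ER_Y\le\tfrac32CrF(N\bar y),\qquad\mathbb ER_e\le CrF(n\bar x).$$
Substituting into (5) gives
$$\sqrt{\frac vn}\le\sqrt{\frac vh}\le32C\Big(\frac{2F(n\bar x)}h+\frac{3F(N\bar y)}{2kh}\Big)\le192C\Big(\frac{F(n\bar x)}n+\frac{F(N\bar y)}N\Big).$$
This proves (ii).

For (i), take $r=1$ and $m=\infty$. Give one expert the loss $Y_t$ and all the others the loss $X_t$. Each group is now a single block, so each $R_e$ is either zero or an interval regret. The same calculation applies. ∎

## Appendix C. Proof of Proposition 2

Fix $\zeta,\xi$ and a balanced pair with $v>0$. Let $D=B_\zeta+B_\xi/m$ and $n=4\Gamma^2D^2/v$. We claim that
$$\frac v{4\Gamma^2D}\le\langle g_\zeta,\bar x\rangle+\langle g_\xi,\bar y\rangle+\frac{B_\zeta+B_\xi}H.\tag{6}$$
The left side equals $D/n$, so (6) is immediate if $n>H$. If $n\le H$, combine (2), (3) and $1/N\le1/(mn)+1/H$ to get
$$\frac v{2\Gamma^2D}=\frac1\Gamma\sqrt{\frac vn}\le\frac Dn+\langle g_\zeta,\bar x\rangle+\langle g_\xi,\bar y\rangle+\frac{B_\xi}H .$$
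Subtracting $D/n$ gives (6).

Multiply (6) by $2\Gamma\theta$ and use $\beta_{\zeta\xi}\ge128\Gamma D/\theta$. This yields
$$\frac{64v}{\beta_{\zeta\xi}}\le\mathbb E\pi_\zeta(X)+\mathbb E\pi_\xi(Y).$$
Exchanging $(\zeta,X)$ with $(\xi,Y)$ gives the same bound for $64v/\beta_{\xi\zeta}$. Averaging the two bounds shows that the function
$$f(x,y)=\tfrac12\big(\pi_\zeta(x)+\pi_\xi(y)\big)-\kappa_{\zeta\xi}(x-y)^2$$
has nonnegative mean under every balanced pair.

Take points with $x>y$ and $x'<y'$. The distribution on $(x,y)$ and $(x',y')$ with weights proportional to $1/(x-y)$ and $1/(y'-x')$ is balanced. Hence
$$A^-:=\sup_{x<y}\frac{f(x,y)}{x-y}\;\le\;\inf_{x>y}\frac{f(x,y)}{x-y}=:A^+ .$$
Since $f(x,y)\ge-\kappa_{\zeta\xi}(x-y)^2$, we also have $A^-\le\kappa_{\zeta\xi}$ and $A^+\ge-\kappa_{\zeta\xi}$.

Let $A_{\zeta\xi}$ be the point of $[A^-,A^+]$ closest to zero. Then $|A_{\zeta\xi}|\le\kappa_{\zeta\xi}$, and $A_{\zeta\xi}(x-y)\le f(x,y)$ for all $x,y$. Exchanging $\zeta$ and $\xi$ reflects the interval $[A^-,A^+]$, so $A$ is antisymmetric.

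This proves (4) with $\pi$ in place of $c$. The left side of (4) is at most $2\kappa_{\zeta\xi}\le1/2$. The inequality therefore survives truncating the penalties at $1$. ∎

## Appendix D. Proofs of Theorem 2 and Corollary 1

The main step is that one round does not increase the total potential.

**Lemma 1.** *Consider finitely many copies with states $Q_j$ such that $\sum_j\Phi'(Q_j)\le\theta m$. Let $\tilde w$ be given by Steps 1 and 2 of PTW. Suppose the numbers $x_j,\chi_j\in[0,1]$ satisfy*
$$A_{jk}(x_j-x_k)+\kappa_{jk}(x_j-x_k)^2\le\tfrac12(\chi_j+\chi_k)\quad\text{for all }j,k.\tag{7}$$
*Then, with $\hat x=\sum_j\tilde w_jx_j$,*
$$\sum_j\Phi\Big(Q_j+\frac{\hat x-x_j-\chi_j}{b_j}\Big)\le\sum_j\Phi(Q_j).$$

In PTW, a copy $j=(i,\zeta)$ has $x_j=\ell_t[i]$ and $\chi_j=c_\zeta(\ell_t[i])$. So (7) follows from Proposition 2.

**Sleeping experts.** We show by induction that $\sum_j\Phi(Q_j)\le KJ$, where the sum is over all copies. Equality holds initially. At all times $Q_j\ge-T$, which implies
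$$\Phi'(Q_j)\le\Phi(Q_j)+\log(1+T).$$
The induction hypothesis thus gives $\sum_j\Phi'(Q_j)\le M\le\theta m$. Lemma 1, applied to the awake copies, completes the induction.

In particular, $Q_j\le\log M$ at all times. Write $z=z(I_i,i)$ and recall that $T/H=r$. For every $\zeta\in\mathcal G$ we obtain
$$R(I_i,i)\le b_\zeta\log M+\sum_{t\in I_i}\pi_\zeta(\ell_t[i])\le\Gamma\,(128\log M+2\theta r)\big(B_\zeta+\langle g_\zeta,z/r\rangle\big).\tag{8}$$
Choose $\zeta\in\mathcal G$ with $z/r\le\zeta\le2(z/r+\mathbf 1/T)$. By regularity,
$$B_\zeta+\langle g_\zeta,z/r\rangle\le F(\zeta)\le2F(z/r+\mathbf 1/T)\le6F(z/r).\tag{9}$$
Since $\log M=O(\log(KT))$, inequalities (8) and (9) give the claimed bound.

**Intervals.** With $m=\infty$, the condition on $\sum_j\Phi'(Q_j)$ in Lemma 1 is vacuous. Before Step 4 we have $Q_j\ge-1/64$, so that step raises each $\Phi(Q_j)$ by at most $1$. Hence $\sum_je^{Q_j}\le KJ(T+1)$ after every round.

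Each $Q_j$ is nonnegative at the start of an interval $I$, and Step 4 never decreases it. So the increments of Step 3 over $I$ sum to at most $\log(KJ(T+1))$. Thus (8) holds for $R(I,i)$, with $KJ(T+1)$ in place of $M$. Inequality (9) finishes the proof of Theorem 2.

**The corollary.** We apply Theorems 1 and 2 with the following parameters.

- For (i), take $r=1$ and $m=\infty$.
- For (ii), take $r=1$ and $m=K-1$. Then $\theta=O(\log^{d+1}T)$.
- For (iii), take $m=\infty$. Here $1+T(2^r-1)\le T2^r\le K$ and $\log(KT)=O(r)$. ∎

## Appendix E. Proof of Theorem 3

For $\phi(x)=x^2$, it is enough to test a constant against a Bernoulli variable.

**Lemma 2.** *Let $\phi(x)=x^2$, and define*
$$\gamma=\inf_{0<q\le1,\;0<n\le H}\ \frac1{\sqrt{nq}}\Big(F(nq^2)+\frac nNF(Nq)\Big),\qquad N=\min\{mn,H\}.\tag{10}$$
*Then $1/(2\gamma)\le\Gamma(F;m,H)\le\max\{1,3/\gamma\}$.*

For $a\in[a_*,1/2]$ and $H\le T$, let $F^{a,H}(L)=1+L^aH^{1/2-a}$. Since $a\ge1/4$, adding $1/T$ to $L$ increases this profile by at most $1$. So it is regular.

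Take $m=\infty$ and put $s=n/H\in(0,1]$. The expression in (10) equals $(1+s)u_0+u_1+u_2$, where
$$u_0=(Hsq)^{-1/2},\qquad u_1=s^{a-1/2}q^{2a-1/2},\qquad u_2=s^{1/2}q^{a-1/2}.$$
Comparing exponents gives the identity
$$u_1^{1-a}u_2^{a}=(sq)^{\Delta/2},\qquad\Delta=4a-2a^2-1\ge0.\tag{11}$$
Hence $u_0^\Delta u_1^{1-a}u_2^a=H^{-\Delta/2}$, and so
$$\max\{u_0,u_1,u_2\}\ge H^{-\Delta/(2+2\Delta)}.$$
For $H\ge1$, let $\tau=H^{-1/(1+\Delta)}$, $s=\tau^a$ and $q=\tau^{1-a}$. Then $u_0$, $u_1$ and $u_2$ all equal $H^{-\Delta/(2+2\Delta)}$. By Lemma 2,
$$\Gamma(F^{a,H};\infty,H)=\Theta\big(H^{\Delta/(2+2\Delta)}\big)\quad\text{for }H\ge1.\tag{12}$$
For $a=a_*$ we have $\Delta=0$, so $\gamma\ge1$ and
$$\Gamma(F^{a_*,H};\infty,H)\le3\quad\text{for all }H>0.\tag{13}$$

**Part (ii).** This follows from (12) with $H=T$ and Corollary 1(i). For $a=1/2$ we have $\Delta=1/2$, and the exponent is $1/6$.

**Part (i).** Let $r=\lceil\log(KT)\rceil$, $H=T/r$ and $\phi(x)=(1,x^2)$. Consider the profile
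$$F(n,L)=1+\min\big\{L^{a_*}H^{1/2-a_*},\,(nL)^{1/4}\big\}.$$
It is regular, because $(n+1/T)(L+1/T)\le nL+3$ on $[0,T]^2$.

We verify (2) with $m=\infty$ and $\Gamma=3$. Since $a_*\ge1/4$ and $\mathbb EY^2\le1$, we have $F(H\bar y)=F^{a_*,H}(H\,\mathbb EY^2)$. If the minimum defining $F(n\bar x)$ is attained by its first term, then (2) follows from (13). Otherwise
$$\frac{F(n\bar x)}n\ge\frac{(\mathbb EX^2)^{1/4}}{\sqrt n},$$
and (2) follows from $v\le\mathbb EX+\mathbb EY\le2(\mathbb EX^2)^{1/2}$.

Theorem 2 now gives regret $O(F_r)$, which is the stated bound.

**Part (iii).** For $F=1+\sqrt L$ and general $m$, the expression in (10) is
$$\frac{1+n/N}{\sqrt{Hsq}}+\sqrt q+\sqrt{\frac nN},\qquad\frac nN=\max\Big\{\frac1m,s\Big\}.$$
It is at least $m^{-1/2}$. By the calculation above with $a=1/2$, it is also at least $H^{-1/6}$. For $H\ge1$ and $s=q=H^{-1/3}$, it is at most $4\max\{m^{-1/2},H^{-1/6}\}$. Therefore
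$$\Gamma(F;m,H)=\Theta\big(\min\{\sqrt m,H^{1/6}\}\big).$$
Parts (ii) and (iii) of Corollary 1 give the two claims. ∎

## Appendix F. Proof of Theorem 4

By (1), the algorithm attains $(R_0+1)(1+L_2/L_0)$. With $\phi(x)=(x,x^2)$, it therefore attains the profile
$$F(L_1,L_2)=\min\Big\{(R_0+1)\Big(1+\frac{L_2}{L_0}\Big),\ C\big(1+L_1^aT^{1/2-a}\big)\Big\}.$$
By Theorem 1(i), $\Gamma(F;\infty,T)\le200$. Choose
$$q=\Big(\frac{L_0}T\Big)^{1/(3-2a)},\qquad s=\frac{q^{1-2a}}{(800C)^2},\qquad n=sT.$$
Let $X\equiv q/2$ and $Y\sim\mathrm{Bernoulli}(q/2)$. Then $v\ge q/4$, and $n\,\mathbb EX^2\le Tsq^2\le L_0$. Multiplying (2) by $n$ gives
$$\frac{\sqrt{Tsq}}{400}\le2(R_0+1)+Cs+Csq^a\sqrt T .$$
Here $Cs\le1\le R_0+1$, and the last term equals $\sqrt{Tsq}/800$. Hence
$$3(R_0+1)\ge\frac{\sqrt{Tsq}}{800}=\frac{\sqrt T\,q^{1-a}}{800^2\,C},$$
which is the claim. ∎

## Appendix G. Proof of Theorem 5

We use the parameters of Section 3.2 with $m=\infty$ and $\Gamma=\Gamma(F;\infty,T/r)$. The algorithm runs PTW over matrix Prod learners that are trained on penalized losses.

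**Centering.** Let $x_\zeta$ minimize $c_\zeta$ on $[0,1]$. Apply (4) with $\xi=\zeta$ and $y=x_\zeta$. Since $A_{\zeta\zeta}=0$ and $\kappa_{\zeta\zeta}=32/b_\zeta$, we get $(x-x_\zeta)^2/b_\zeta\le c_\zeta(x)/32$.

Define $f_\zeta(x)=x-x_\zeta+c_\zeta(x)$. Then $|f_\zeta|\le2$, and
$$\frac{f_\zeta(x)^2}{b_\zeta}\le\frac{c_\zeta(x)}{16}+\frac{2c_\zeta(x)}{128}\le c_\zeta(x).\tag{14}$$

**Base learners.** For each start time $s\le T$ and each $\zeta\in\mathcal G$, create a copy $j=(s,\zeta)$ that is awake from round $s$ onward. It predicts
$$W_t^j=\frac{\exp(S_t^j)}{\mathrm{Tr}\exp(S_t^j)},\qquad S_t^j=\sum_{\tau=s}^{t-1}\log\Big(\mathrm{Id}-\frac{f_\zeta(Z_\tau)}{b_\zeta}\Big).$$
Put $x_{t,j}=\mathrm{Tr}(W_t^jZ_t)$ and $\chi_{t,j}=\mathrm{Tr}(W_t^jc_\zeta(Z_t))$. Both lie in $[0,1]$.

The analysis of these learners is the usual one (Tsuda et al., 2005; Steinhardt and Liang, 2014; Lu and Zhang, 2019). The Golden–Thompson inequality states that $\mathrm{Tr}\,e^{P+P'}\le\mathrm{Tr}(e^Pe^{P'})$ for symmetric $P,P'$. It gives
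$$\log\mathrm{Tr}\exp(S_{t+1}^j)\le\log\mathrm{Tr}\exp(S_t^j)-\frac{\mathrm{Tr}(W_t^jf_\zeta(Z_t))}{b_\zeta}.$$
Let $I=[s,s']$ and $U\in\Omega_K$. Using (14) and $\log(1-u)\ge-u-u^2$ for $|u|\le1/2$, we also have
$$\log\mathrm{Tr}\exp(S_{s'+1}^j)\ge\mathrm{Tr}(US_{s'+1}^j)\ge-\frac1{b_\zeta}\sum_{t\in I}\mathrm{Tr}\big(U(f_\zeta+c_\zeta)(Z_t)\big).$$
Sum the first inequality over $I$ and combine it with the second. The constant $x_\zeta$ cancels because $W_t^j$ and $U$ have unit trace. We obtain
$$\sum_{t\in I}(x_{t,j}+\chi_{t,j})\le b_\zeta\log K+\sum_{t\in I}\mathrm{Tr}(UZ_t)+2\sum_{t\in I}\mathrm{Tr}\big(Uc_\zeta(Z_t)\big).\tag{15}$$

**The master.** Compute $\tilde w$ over the awake copies by Steps 1 and 2 of PTW, and play $W_t=\sum_j\tilde w_jW_t^j$. Then add $(\mathrm{Tr}(W_tZ_t)-x_{t,j}-\chi_{t,j})/b_j$ to $Q_j$ for each awake copy.

To check (7), write $Z_t=\sum_l\lambda_le_le_l^\top$ with orthonormal $e_l$. For each awake copy $j=(s,\zeta)$, let $X_j$ equal $\lambda_l$ with probability $e_l^\top W_t^je_l$. Then $\mathbb EX_j=x_{t,j}$ and $\mathbb Ec_\zeta(X_j)=\chi_{t,j}$. The left side of (4) is convex in $(x,y)$. Taking expectations in (4) at $(X_j,X_k)$ and applying Jensen's inequality therefore gives (7).

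So Lemma 1 applies. The argument for sleeping experts in Appendix D, now with $TJ$ copies, shows that $Q_j\le O(\log T)$ at all times. Together with (15), this gives, for every $\zeta\in\mathcal G$,
$$R(I,U)\le O(b_\zeta\log(KT))+2\sum_{t\in I}\mathrm{Tr}\big(U\pi_\zeta(Z_t)\big)\le O(\Gamma)\big(\log(KT)+r\big)\big(B_\zeta+\langle g_\zeta,z(I,U)/r\rangle\big).$$
Choosing $\zeta$ as in (9) completes the proof. ∎

## Appendix H. Proofs of Lemmas

### H.1 Proof of Lemma 1

The function $\Phi$ is twice continuously differentiable, with $\Phi''=\Phi'\min\{1,\Phi'\}$. Also, $\log\Phi''$ is $2$-Lipschitz. By Taylor's theorem,
$$\Phi(Q+s)\le\Phi(Q)+\Phi'(Q)s+\Phi''(Q)s^2\quad\text{for }|s|\le1/4.\tag{16}$$
Introduce the notation
$$u_j=\Phi'(Q_j),\qquad \Sigma=\sum_j\frac{u_j}{b_j},\qquad\rho_j=\frac{\min\{1,u_j\}}{b_j},\qquad\delta_j=\hat x-x_j .$$
Thus $p_j=u_j/(b_j\Sigma)$.

Apply (16) with $s=(\delta_j-\chi_j)/b_j$, which has absolute value at most $1/64$. We have $(\delta_j-\chi_j)^2\le2\delta_j^2+2\chi_j^2$ and $2\rho_j\chi_j^2\le\chi_j/2$. So the total potential increases by at most
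$$\Sigma\cdot\sum_jp_j\Big(\delta_j+2\rho_j\delta_j^2-\frac{\chi_j}2\Big).\tag{17}$$

For the linear term, the antisymmetry of $A$ gives
$$\sum_jp_j\delta_j=\sum_j(\tilde w_j-p_j)x_j=\frac12\sum_{j,k}p_jp_kA_{jk}(x_j-x_k).\tag{18}$$

For the quadratic term, $\tilde w_k\le2p_k$ and the Cauchy–Schwarz inequality give
$$\delta_j^2\le4\Big(\sum_kp_k\beta_{jk}\Big)\Big(\sum_k\frac{p_k(x_j-x_k)^2}{\beta_{jk}}\Big).$$
We have $\rho_jb_j\le1$, $\;\rho_j\le p_j\Sigma$ and $\sum_ku_k\le\theta m$. Therefore
$$\rho_j\sum_kp_k\beta_{jk}=\rho_jb_j+\frac{\rho_j}\Sigma\cdot\frac{\sum_ku_k}{\theta m}\le2 .$$
It follows that
$$\sum_j2p_j\rho_j\delta_j^2\le16\sum_{j,k}\frac{p_jp_k(x_j-x_k)^2}{\beta_{jk}}=\frac12\sum_{j,k}p_jp_k\kappa_{jk}(x_j-x_k)^2.\tag{19}$$

By (18) and (19), the quantity (17) is at most
$$\frac\Sigma2\sum_{j,k}p_jp_k\Big(A_{jk}(x_j-x_k)+\kappa_{jk}(x_j-x_k)^2-\frac{\chi_j+\chi_k}2\Big).$$
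This is nonpositive by (7). ∎

### H.2 Proof of Lemma 2

For the lower bound, apply (2) to $X\equiv q/2$ and $Y\sim\mathrm{Bernoulli}(q/2)$. This pair has $v\ge q/4$, $\bar x\le q^2$ and $\bar y\le q$. Hence $\gamma\ge1/(2\Gamma(F;m,H))$.

For the upper bound, take any balanced pair. Since $XY\ge0$, we have $v\le\bar x+\bar y$. Since $Y\in[0,1]$, we have
$$\bar y\le\mathbb EY=\mathbb EX\le\sqrt{\bar x}.$$
Using (10) with $q=\bar y$ and then with $q=\bar x$ gives
$$\gamma\sqrt{\frac{\bar y}n}\le\frac{F(n\bar y^2)}n+\frac{F(N\bar y)}N\le\frac{F(n\bar x)}n+\frac{F(N\bar y)}N,$$
$$\gamma\sqrt{\frac{\bar x}n}\le\frac{F(n\bar x^2)}n+\frac{F(N\bar x)}N\le\frac{2F(n\bar x)}n .$$
The last step uses $\bar x\le1$ and $N\ge n$. If $\bar y$ or $\bar x$ is zero, the corresponding inequality is trivial.

Adding the two inequalities and using $\sqrt v\le\sqrt{\bar x}+\sqrt{\bar y}$ proves (2) with the constant $3/\gamma$. ∎
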